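# Adaptive Output Consensus of Heterogeneous Nonlinear Multi-agent Systems with Network-Independent Bounds: An Error-Shaping Compensator Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed dynamic compensator lets uncertain nonlinear agents follow a leader when only outputs pass between them. However, its performance depends on the network, and the peak error in the design of Li and Wang can grow exponentially with the number of agents. This note obtains network-independent bounds under their assumptions: parametric strict-feedback followers that measure their own states, a known neutrally stable leader model, and a fixed digraph with a spanning tree rooted at the leader. We construct a linear compensator that uses no graph information except the agent's own in-degree. Its gain from local tracking errors to consensus errors is bounded over all such digraphs. With adaptive backstepping and noise-free measurements, it gives global asymptotic tracking. For finitely many agent types with uniformly bounded parameters and initial states, one bound on every agent's state and input holds on every network. With a leakage term, such a bound persists under uniformly bounded disturbances. We also determine exactly which stable linear time-invariant compensators, common to all agents, have a network-independent gain. They must filter the local tracking error through a zero of order at least three at each eigenvalue of the leader, and our design attains this order.

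## I. Introduction

In leader-following consensus, every agent must reproduce a signal that only a few agents can measure. For heterogeneous nonlinear agents, a standard solution has two layers. A distributed compensator generates a local reference, and a local controller tracks it. When only physical outputs are exchanged, the layers are coupled, because each agent's tracking error enters its neighbors' compensators. Zhu, Chen and Middleton [2] handled this coupling by small gain conditions. Li and Wang [1], whose work is closest to ours, removed those conditions by using a chain of observers in each agent. Their Theorem 2 gives boundedness and asymptotic tracking for parametric strict-feedback agents. However, their gain is chosen from an eigenvalue of a global matrix, and their bounds depend on the network. Section IV shows that the actual peak error can be exponential in the number $N$ of followers.

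Other designs avoid global information [3] or allow switching graphs [4], using distributed observers that exchange internal variables. Recent work also addresses performance. The scale-free protocols of [5], for identical linear agents, bound the disagreement between neighbors, which can still accumulate along paths. Peng and Huang [6] constrain the errors with respect to the leader, but their design uses the inverse of the grounded Laplacian.

Bounds independent of $N$ are the subject of string stability [7]. Positive results are known for linear vehicle chains with time headway [8], [9], where integral action helps against distributed disturbances [9], and for relative errors in integrator networks [10]. Scalable input-to-state stability [11], [12] covers nonlinear networks under dominance or contraction conditions with a uniform margin. No such margin is available here, since an uninformed follower must pass on the leader's modes with gain exactly one.

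In this note, each agent filters its own tracking error so that this error does not accumulate downstream. Compared with the above results, the approach has the following advantages.

- Under the assumptions and measurements of [1], a smooth time-invariant controller achieves global asymptotic tracking without global graph information.
- For finitely many agent types, uniformly bounded data and noise-free measurements, the errors, states and inputs have bounds independent of $N$, the topology and the weights. With leakage, this remains true under persistent matched and unmatched disturbances. To our knowledge, no such bounds were known for this problem.
- Among stable linear time-invariant compensators common to all agents, we give a necessary and sufficient condition for a network-independent gain. Those driven by the relative output alone, as in [1], have gain at least of order $\sqrt N$ on a chain.

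The convergence time and the effect of measurement noise still depend on the graph. We bound both by the corresponding quantities for single-integrator consensus, and show that this dependence is unavoidable in the same class of compensators.

Section II states the problem and the lemmas. Section III contains the design, its analysis and the converse results. Section IV gives an example.

***Notation.*** The imaginary unit is $\jmath$, the all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. For a signal, $\|\cdot\|_\ell$ is the $\mathcal L_\ell$ norm. A proper transfer function $U$ also denotes its zero-state convolution operator. For stable $U$, $\|U\|_1$ is $|U(\infty)|$ plus the $\mathcal L_1$ norm of the impulse response of $U-U(\infty)$. It equals the $\mathcal L_\infty$ gain of $U$, and it bounds every $\mathcal L_\ell$ gain and every value $|U(\jmath\omega)|$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

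## II. Problem Formulation and Preliminaries

The followers $i=1,\dots,N$ are described by

$$
\begin{aligned}
\dot x_{i,l}&=x_{i,l+1}+\psi_{i,l}(x_{i,1},\dots,x_{i,l})^T\theta_i+w_{i,l},\quad l=1,\dots,r_i,\\
y_i&=x_{i,1},\qquad x_{i,r_i+1}:=u_i .
\end{aligned}\tag{1}
$$

Here $x_i\in\mathbb R^{r_i}$, the functions $\psi_{i,l}$ are smooth and known to agent $i$, and $\theta_i$ is an unknown constant vector. The disturbance $w_i=\operatorname{col}(w_{i,l})$ is measurable and bounded. The leader is

$$
\dot x_0=Ax_0,\qquad y_0=Cx_0\in\mathbb R,\tag{2}
$$

where $(A,C)$ is detectable and known to all agents. Put $e_i=y_i-y_0$.

The network is a fixed digraph $\bar{\mathcal G}$ on $v_0,\dots,v_N$. Its weights satisfy $a_{ij}\ge0$ and $a_{ii}=0$, with $a_{ij}>0$ exactly when $(v_j,v_i)$ is an edge. Agent $i$ knows $d_i=\sum_{j=0}^Na_{ij}$, and it measures $x_i$ and

$$
e_{vi}=\sum_{j=0}^Na_{ij}(y_i-y_j)+\delta_i ,
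$$

where $\delta_i$ is a bounded measurable noise. The control law has the form

$$
u_i=h_i(x_i,\xi_i),\qquad \dot\xi_i=l_i(\xi_i,x_i,e_{vi}/d_i).\tag{3}
$$

The *type* of agent $i$ consists of $r_i$, the functions $\psi_{i,l}$ and its local design parameters.

**Assumption 1.** Every eigenvalue of $A$ is semisimple and lies on the imaginary axis.

**Assumption 2.** Every node of $\bar{\mathcal G}$ is reachable from $v_0$.

**Problem 1.** Find smooth $h_i,l_i$, determined by $(A,C)$ and the type of agent $i$, with the following properties when all $w_i$ and $\delta_i$ vanish.

- **(P1)** On every digraph satisfying Assumption 2, every solution exists on $[0,\infty)$ and $e_i(t)\to0$ for all $i$.
- **(P2)** For every finite set of types and every $R>0$, there is $B$ such that the following holds on every such digraph, of any size, with agents of these types. If $\|x_0(0)\|$ and all $\|x_j(0)\|,\|\xi_j(0)\|,\|\theta_j\|$ are at most $R$, then
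$$
\|x_i(t)\|+\|\xi_i(t)\|+|u_i(t)|\le B\quad\text{for all } i \text{ and } t\ge0 .
$$

Define

$$
W=[a_{ij}/d_i]_{i,j=1}^N,\quad D=\operatorname{diag}(d_i),\quad \mathcal H=D(I-W),\quad \pi(t)=\mathrm e^{-(I-W)t}\mathbf 1 .
$$

Thus $\pi$ is the error of normalized single-integrator consensus started from unit errors.

**Lemma 1.** Under Assumption 2, the entries of $W^k\mathbf 1$ are nonincreasing in $k$, and $W$ has spectral radius less than one. Moreover, $\pi(t)\to0$, and

$$
\mathrm e^{-t}\le\pi_i(t)\le1,\qquad [W^k\mathbf 1]_i\le2\pi_i(t)\ \text{ if } k+1\ge2t .\tag{4}
$$

**Proof.** Monotonicity follows from $W\ge0$ and $W\mathbf 1\le\mathbf 1$. By induction, $[W^k\mathbf 1]_i<1$ if $v_i$ is reachable from $v_0$ in at most $k$ steps. Hence all row sums of $W^N$ are less than one, which gives the spectral claim and $\pi(t)\to0$. For (4), use $\pi(t)=\mathrm e^{-t}\sum_l t^lW^l\mathbf 1/l!$, monotonicity, and $\sum_{l>k}\mathrm e^{-t}t^l/l!\le t/(k+1)$. ∎

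**Lemma 2.** Let $\Delta(s)=\det(sI-A)$. Under Assumption 1, there is a unique real column $K$ with

$$
\det(sI-A+KC)=\Delta(s)+\Delta'(s).\tag{5}
$$

The matrix $F=A-KC$ is Hurwitz, and

$$
T(s):=C(sI-F)^{-1}K=\frac{\Delta'(s)}{\Delta(s)+\Delta'(s)} .
$$

Moreover, $T=1$ at the eigenvalues of $A$, and $|T|<1$ elsewhere on the imaginary axis.

**Proof.** Since $A$ has no stable eigenvalue, $(A,C)$ is observable, and pole placement gives $K$. The output is scalar and $A$ is semisimple, so its eigenvalues $\lambda$ are distinct. Thus $\Delta+\Delta'$ does not vanish at them. Elsewhere, $\Delta'/\Delta=\sum_\lambda(s-\lambda)^{-1}$ has nonnegative real part for $\operatorname{Re}s\ge0$. Hence $F$ is Hurwitz. The formula for $T$ follows from $\Delta=(1-T)\det(sI-F)$. The last claim holds because $\Delta'/\Delta$ is purely imaginary on the imaginary axis. ∎

The next lemma is a continuous-time version of classical estimates for convolution powers [13], [14]. Let $G(s)=C(sI-F)^{-1}$, and let $g_m$ be the impulse response of $T^mG$.

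**Lemma 3.** Under Assumption 1, there are $a,L>0$, depending only on $(A,C)$, such that for all $m\ge0$ and $t\ge0$,

$$
\|T^m\|_1\le L,\qquad \|T^m(1-T)^3\|_1\le L(m+1)^{-3/2},\tag{6}
$$

$$
\sum_{m\ge0}\|g_m(t)\|\le L,\qquad \sum_{0\le m\le t/4}\|g_m(t)\|\le L\mathrm e^{-at/2}.\tag{7}
$$

**Proof.** The constant $L$ may increase from line to line. Let $\lambda$ be an eigenvalue of $A$, and put $u=s-\lambda=\sigma+\jmath v$. Then $\Delta'/\Delta=1/u+\jmath\beta+O(u)$ with $\beta$ real. Therefore

$$
\log T=-\log(1+\Delta/\Delta')=-u+(\tfrac12+\jmath\beta)u^2+O(u^3).
$$

The real part is $-\sigma+\frac12(\sigma^2-v^2)-2\beta\sigma v+O(|u|^3)$. By Young's inequality, there are $v_0,b>0$ such that, for every $\lambda$ and $|\sigma|,|v|\le v_0$,

$$
|T(s)|\le \mathrm e^{-\sigma+b\sigma^2-v^2/4},\qquad |1-T(s)|\le L(|\sigma|+|v|).
$$

Let $\Omega$ be the set of real $\omega$ with $|\jmath\omega-\lambda|\ge v_0$ for all $\lambda$. Lemma 2 and strict properness give $\sup_\Omega|T(\jmath\omega)|<1$. By uniform continuity, we can choose $0<a\le\min\{v_0,1/b\}$ such that $F+aI$ is Hurwitz and

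$$
|T(\sigma+\jmath\omega)|\le \mathrm e^{-2a}\quad\text{for }|\sigma|\le a,\ \omega\in\Omega .
$$

On the strip $|\sigma|\le a$, $T$ is bounded and $\|TG\|\le L/(1+\omega^2)$.

For $m\ge1$ and $p\in\{0,3\}$, let $g_{m,p}$ be the impulse response of $T^m(1-T)^pG$. Invert the Laplace transform on the line $\operatorname{Re}s=\sigma$, where $|\sigma|\le a$. Treating $\Omega$ and its complement separately gives

$$
\begin{aligned}
\|g_{m,p}(t)\|&\le L\mathrm e^{\sigma t}\Big[\mathrm e^{-m\sigma+bm\sigma^2}\!\int_{\mathbb R}(|\sigma|+|v|)^p\mathrm e^{-mv^2/4}dv+\mathrm e^{-2am}\Big]\\
&\le L\,m^{-1/2}(|\sigma|+m^{-1/2})^p\,\mathrm e^{\sigma(t-m)+bm\sigma^2}.
\end{aligned}\tag{8}
$$

The last step uses $\mathrm e^{-2am}\le Lm^{-2}\mathrm e^{-m\sigma}$. The choice $\sigma=-a\operatorname{sgn}(t-m)/\sqrt m$ yields

$$
\|g_{m,p}(t)\|\le Lm^{-(p+1)/2}\,\mathrm e^{-a|t-m|/\sqrt m}.\tag{9}
$$

Since $g_{m,p}K$ is the impulse response of $T^{m+1}(1-T)^p$, integrating (9) proves (6) for powers at least two. The two remaining powers are absorbed in $L$.

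Now sum (9) over $m$ with $p=0$. If $m\le t/2$ or $m\ge2t$, the term is at most $L\mathrm e^{-a\sqrt m/2}$, which is summable. Other terms exist only if $t>1/2$, and their sum is at most

$$
L\sqrt{2/t}\sum_m\mathrm e^{-a|t-m|/\sqrt{2t}}\le2L\sqrt{2/t}\,\big(1+\sqrt{2t}/a\big)\le 4L(1+1/a).
$$

Together with $\|g_0(t)\|\le L\mathrm e^{-at}$, this gives the first bound in (7). Finally, $\sigma=-a$ in (8) gives $\|g_m(t)\|\le L\mathrm e^{-at+2am}$. Summing over $m\le t/4$ gives the second. ∎

For $f\in\mathcal L_2(\mathbb R)$, let $\check f$ be its inverse Fourier transform, and put $\|f\|_*=\|\check f\|_1$. This norm is submultiplicative. It is unchanged by translating or dilating the variable $v$, and by multiplying $f$ by $\mathrm e^{\jmath(\tau_0+\tau v)}$ with $\tau_0,\tau$ real.

**Lemma 4** (Carlson–Beurling and van der Corput inequalities; see [15]). There is an absolute constant $L$ such that:

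1. If $f,f'\in\mathcal L_2(\mathbb R)$, then $\|f\|_*\le L\|f\|_2^{1/2}\|f'\|_2^{1/2}$.
2. If $\Phi,\Psi$ are smooth on $[1,2]$, $\Phi$ is real and $|\Phi''|\ge\Lambda>0$, then $|\int_1^2\Psi \mathrm e^{\jmath\Phi}|\le L\Lambda^{-1/2}(\|\Psi\|_\infty+\|\Psi'\|_1)$.

**Remark 1.** For $w_i=0$ and $\delta_i=0$, the plants, assumptions and measurements are those of [1], whose compensator also uses $d_i$ and $(A,C)$. Theorem 2 of [1] gives (P1) and boundedness on one given digraph, with a gain tuned to it. Choosing a graph-independent gain through passivity, as in Lemma 2, is a known idea for neutrally stable systems [16].

## III. Main Results

### A. An error-shaping distributed dynamic compensator

Let $n_i=r_i+1$, and let $K$ be given by (5). Agent $i$ runs

$$
\begin{aligned}
\dot\eta_{i,l}&=A\eta_{i,l}-KC(\eta_{i,l}-\eta_{i,l+1}),\qquad l=1,\dots,r_i,\\
\dot\eta_{i,n_i}&=A\eta_{i,n_i}-KC(\eta_{i,n_i}-\eta_{i,1})-K\Big[\frac{e_{vi}}{d_i}+n_i\epsilon_{i,1}+\binom{n_i+1}{2}\epsilon_{i,2}\Big],\\
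\dot\zeta_{i,k}&=A\zeta_{i,k}+K\epsilon_{i,k},\qquad k=1,2,
\end{aligned}\tag{10}
$$

where

$$
\hat y_i=C\eta_{i,1},\quad \hat e_i=y_i-\hat y_i,\quad \epsilon_{i,1}=\hat e_i-C\zeta_{i,1},\quad \epsilon_{i,2}=\epsilon_{i,1}-C\zeta_{i,2}.
$$

The chain of blocks $\eta_{i,l}$ is taken from [1]. The changes are the gain, the normalization by $d_i$, and the two filters $\zeta_{i,k}$. Put

$$
\bar\eta_{i,l}=\eta_{i,l}-x_0,\qquad \chi_i=\operatorname{col}(\bar\eta_{i,1},\dots,\bar\eta_{i,n_i},\zeta_{i,2},\zeta_{i,1}),
$$

$$
E=\max_j\|\chi_j(0)\|,\qquad \bar n=\max_jn_j,\qquad \bar\delta=\operatorname{col}(\|\delta_j\|_\infty).
$$

**Theorem 1.** Under Assumption 1, there are $\gamma>0$, depending only on $(A,C)$, and $M,c_0>0$, depending only on $(A,C,\bar n)$, with the following property. Let $\bar{\mathcal G}$ satisfy Assumption 2, and let $y_1,\dots,y_N$ be continuous on $[0,t_f)$. Then along (10) we have $e_i=e_i^0+e_i^1+e_i^2$, where, with norms taken on $[0,t_f)$,

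$$
|e_i^0(t)|\le ME\,\pi_i(c_0t),\tag{11}
$$

$$
\|e_i^1\|_\ell\le\gamma\max_jn_j^3\|\hat e_j\|_\ell\quad(1\le\ell\le\infty),\qquad \|e_i^2\|_\infty\le\gamma[\mathcal H^{-1}\bar\delta]_i .\tag{12}
$$

Moreover,

$$
\|\chi_i\|_\infty\le M\Big(E+\max_j\|\hat e_j\|_\infty+\max_j[\mathcal H^{-1}\bar\delta]_j\Big).\tag{13}
$$

If $t_f=\infty$, then

$$
\limsup_{t\to\infty}|e_i(t)|\le\gamma\max_jn_j^3\limsup_{t\to\infty}|\hat e_j(t)|+\gamma[\mathcal H^{-1}\bar\delta]_i .\tag{14}
$$

**Proof.** We first derive an equation for each agent. We have $C\bar\eta_{i,1}=e_i-\hat e_i$ and $e_{vi}/d_i=e_i-\sum_jW_{ij}e_j+\delta_i/d_i$. Hence

$$
\begin{aligned}
\dot{\bar\eta}_{i,l}&=F\bar\eta_{i,l}+KC\bar\eta_{i,l+1},\qquad l=1,\dots,r_i,\\
\dot{\bar\eta}_{i,n_i}&=F\bar\eta_{i,n_i}+K\Big[\sum_jW_{ij}e_j-\frac{\delta_i}{d_i}-\hat e_i-n_i\epsilon_{i,1}-\binom{n_i+1}2\epsilon_{i,2}\Big],\\
\dot\zeta_{i,2}&=F\zeta_{i,2}+K\epsilon_{i,1},\qquad \dot\zeta_{i,1}=F\zeta_{i,1}+K\hat e_i .
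\end{aligned}\tag{15}
$$

In particular,

$$
\epsilon_{i,1}=(1-T)\hat e_i-g_0\zeta_{i,1}(0),\qquad \epsilon_{i,2}=(1-T)\epsilon_{i,1}-g_0\zeta_{i,2}(0).
$$

Solving the chain in (15) gives

$$
e_i=T^{n_i}\sum_jW_{ij}e_j+f_i+S_i\hat e_i-T^{n_i}\delta_i/d_i .\tag{16}
$$

Here, writing $n=n_i$,

$$
f_i=\sum_{l=1}^{n}g_{l-1}\bar\eta_{i,l}(0)+ng_n\zeta_{i,1}(0)+\binom{n+1}2\big[(g_n-g_{n+1})\zeta_{i,1}(0)+g_n\zeta_{i,2}(0)\big]
$$

and

$$
S_i=1-T^n\Big[1+n(1-T)+\binom{n+1}2(1-T)^2\Big]=(1-T)^3Q_i,\qquad Q_i=\sum_{l=0}^{n-1}\binom{l+2}2T^l .\tag{17}
$$

The factorization is a case of the Chaundy–Bullard identity. To check it, note that both sides vanish for $n=0$, and both increase by $\binom{n+2}2T^n(1-T)^3$ when $n$ increases by one. By (6), $\|Q_i\|_1\le L\binom{n_i+2}3\le Ln_i^3$. Also, $f_i=\sum_{l=0}^{\bar n+1}g_l\,\nu_{i,l}$ with constant vectors satisfying $\|\nu_{i,l}\|\le2\bar n^2E$.

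Next we solve (16) over the network. Define nonnegative matrices $P_m$ by

$$
P(z)=\sum_{k\ge0}\big(\operatorname{diag}(z^{n_i})W\big)^k=\sum_{m\ge0}P_mz^m .
$$

Then $\sum_mP_m=(I-W)^{-1}$. Put $p_{i,m}=[P_m\mathbf 1]_i$. The identity $P=I+\operatorname{diag}(z^{n_i})WP$ shows that $p_{i,0}=1$, that $p_{i,m}=0$ for $0<m<n_i$, and that $p_{i,m}=\sum_jW_{ij}p_{j,m-n_i}$ for $m\ge n_i$. Induction on $m$ gives

$$
p_{i,m}\le[W^k\mathbf 1]_i\le1\qquad\text{whenever } m\ge k\bar n,\ k\ge0 .\tag{18}
$$

By (6), the $(i,j)$ entry of $(\operatorname{diag}(T^{n_i})W)^k$ has norm at most $L[W^k]_{ij}$. Iterating (16) therefore gives an absolutely convergent series on each compact subinterval of $[0,t_f)$. Collecting powers of $T$, we obtain $e=e^0+e^1+e^2$ with

$$
e^0=\sum_mP_mT^m\operatorname{col}(f_j),\qquad e^1=\sum_mP_mT^m(1-T)^3\operatorname{col}(Q_j\hat e_j),
$$

$$
e^2=-\sum_mP_m\operatorname{col}(T^{m+n_j}\delta_j/d_j).
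$$

From (6) and (18),

$$
\|e_i^1\|_\ell\le L^2\sum_{m\ge0}(m+1)^{-3/2}\max_jn_j^3\|\hat e_j\|_\ell,\qquad \|e_i^2\|_\infty\le L[(I-W)^{-1}D^{-1}\bar\delta]_i .
$$

This proves (12).

For the initial-state term, we have

$$
|e_i^0(t)|\le2\bar n^2E\sum_{l=0}^{\bar n+1}\ \sum_{m\ge0}p_{i,m}\|g_{m+l}(t)\| .
$$

Set $c_0=\min\{a/2,1/(16\bar n)\}$. We claim that each inner sum is at most $3L\pi_i(c_0t)$. If $t<8(\bar n+1)$, the sum is at most $L$ by (7), while $\pi_i(c_0t)\ge \mathrm e^{-1}$. Otherwise, let $k=\lfloor t/(8\bar n)\rfloor$. A term with $m+l>t/4$ has $m>t/8\ge k\bar n$. By (7) and (18), the inner sum is then at most

$$
L\mathrm e^{-at/2}+L[W^k\mathbf 1]_i .
$$

Since $k+1\ge2c_0t$, the claim follows from (4). This proves (11).

Finally, regard (15) as a linear system with state $\chi_i$ and inputs $\hat e_i$ and $\sum_jW_{ij}e_j-\delta_i/d_i$. Its matrices depend only on $(A,C,n_i)$. Its state matrix is block triangular with diagonal blocks $F$, so it is Hurwitz. Since $W\mathbf 1\le\mathbf 1$ and $\bar\delta_i/d_i\le[\mathcal H^{-1}\bar\delta]_i$, the bounds (11) and (12) imply (13) after enlarging $M$. To obtain (14), apply (11) and (12) from an initial time $t_0$, let $t\to\infty$, and then let $t_0\to\infty$. ∎

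**Remark 2.** After $m$ blocks, essentially only frequencies within $m^{-1/2}$ of the leader's frequencies survive. A zero of order $p$ there reduces the contribution of a distant agent to order $m^{-p/2}$, which is summable when $p\ge3$. The mechanism resembles noise shaping in sigma-delta modulation. It is available because each agent knows its own error $\hat e_i$.

### B. Adaptive controller design

We now need a local controller whose bound on $\hat e_i$ does not depend on the future course of $\hat y_i$. We use tuning functions and nonlinear damping [17], with an optional switching leakage [18]. The index $i$ is omitted in this subsection.

Choose $c\ge1$ and $\rho\in(0,\infty]$. If $\rho<\infty$, let $\sigma(\hat\theta)\in[0,1]$ be smooth, equal to zero for $\|\hat\theta\|\le\rho$ and to one for $\|\hat\theta\|\ge2\rho$. If $\rho=\infty$, let $\sigma\equiv0$. By the first line of (10), $Y_l:=\hat y^{(l)}$ is a fixed linear function of $\eta_1,\dots,\eta_{l+1}$ for $0\le l\le r$.

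***Step 1.*** Put $z_0=0$, $z_1=\hat e=x_1-Y_0$ and $\tau_0=-\sigma(\hat\theta)\hat\theta$. Define

$$
\tau_1=\tau_0+\psi_1z_1,\qquad \alpha_1=-(c+1+\|\psi_1\|^2)z_1+Y_1-\psi_1^T\hat\theta .
$$

***Step $k$ ($2\le k\le r$).*** Put $z_k=x_k-\alpha_{k-1}$. This is a smooth function of $x_1,\dots,x_k$, $Y_0,\dots,Y_{k-1}$ and $\hat\theta$. Let $b_k=\nabla_xz_k$, $q_k=\nabla_{\hat\theta}z_k$, and

$$
\varphi_k=\sum_{l=1}^k\frac{\partial z_k}{\partial x_l}\psi_l,\qquad \beta_k=\sum_{l=1}^{k-1}\frac{\partial z_k}{\partial x_l}x_{l+1}+\sum_{l=0}^{k-1}\frac{\partial z_k}{\partial Y_l}Y_{l+1}.
$$

The chain rule gives

$$
\dot z_k=x_{k+1}+\beta_k+\varphi_k^T\theta+b_k^Tw+q_k^T\dot{\hat\theta}.\tag{19}
$$

Define

$$
\begin{aligned}
\tau_k&=\tau_{k-1}+\varphi_kz_k,\\
\alpha_k&=-(c+\|b_k\|^2+\|\varphi_k\|^2)z_k-z_{k-1}-\beta_k-\varphi_k^T\hat\theta-q_k^T\tau_k-\varphi_k^T\sum_{l=1}^{k-1}q_lz_l .
\end{aligned}\tag{20}
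$$

With the same definitions, (19) and (20) also hold for $k=1$. After step $r$, set

$$
u=\alpha_r,\qquad \dot{\hat\theta}=\tau_r .\tag{21}
$$

**Remark 3.** The law (10), (21) is smooth and has the form (3), with $\xi_i$ collecting the $\eta_{i,l}$, the $\zeta_{i,k}$ and $\hat\theta_i$. It has two more blocks than the law of [1] and needs no special initialization.

### C. Stability analysis

Let $z_i=\operatorname{col}(z_{i,1},\dots,z_{i,r_i})$, $\tilde\theta_i=\hat\theta_i-\theta_i$ and $V_i=\frac12\|z_i\|^2+\frac12\|\tilde\theta_i\|^2$. We consider two cases for agent $i$.

- **(C1)** $w_i\in\mathcal L_2\cap\mathcal L_\infty$ and $\|\theta_i\|\le\rho_i$. The latter is no restriction if $\rho_i=\infty$. Put $V_i^*=V_i(0)+\frac{r_i}4\|w_i\|_2^2$.
- **(C2)** $w_i\in\mathcal L_\infty$ and $\rho_i<\infty$, with $\theta_i$ arbitrary. Put $U_i=\frac{r_i}4\|w_i\|_\infty^2+(2\rho_i+\|\theta_i\|)^2$ and $V_i^*=V_i(0)+U_i$.

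In both cases $V_i^*$ depends only on the data of agent $i$.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $\delta=0$, and let each agent satisfy (C1) or (C2). Then every solution of (1), (2), (10), (21) exists and is bounded on $[0,\infty)$, and the following statements hold.

(a) With the constants of Theorem 1,

$$
|y_i(t)-y_0(t)|\le ME\,\pi_i(c_0t)+\gamma\max_jn_j^3\sqrt{2V_j^*},\qquad t\ge0 .
$$

(b) Property (P2) holds, provided also that $\|w_j\|_2\le R$ in case (C1) and $\|w_j\|_\infty\le R$ in case (C2).

(c) If all agents satisfy (C1), then $y_i(t)-y_0(t)\to0$ for all $i$.

(d) If all agents satisfy (C2), then

$$
\limsup_{t\to\infty}|y_i(t)-y_0(t)|\le\gamma\max_jn_j^3\sqrt{n_jU_j/c_j}.
$$

In particular, the choice $\rho_i=\infty$ solves Problem 1 with no prior bound on the parameters. For bounded $\delta\ne0$, solutions remain bounded, and (a) and (d) hold with $\gamma[\mathcal H^{-1}\bar\delta]_i$ added on the right.

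**Proof.** Let $[0,t_f)$ be the maximal interval of existence. Fix an agent and omit its index. With $z_{r+1}=0$, equations (19)–(21) give, almost everywhere,

$$
\begin{aligned}
\dot z_k={}&-(c+\|b_k\|^2+\|\varphi_k\|^2)z_k-z_{k-1}+z_{k+1}-\varphi_k^T\tilde\theta+b_k^Tw\\
&+\sum_{l>k}q_k^T\varphi_lz_l-\sum_{l<k}q_l^T\varphi_kz_l .
\end{aligned}
$$

The coefficients that couple different $z_k$ form a skew-symmetric matrix. Hence

$$
z^T\dot z=-\sum_k(c+\|b_k\|^2+\|\varphi_k\|^2)z_k^2+\sum_kz_k(b_k^Tw-\varphi_k^T\tilde\theta).
$$

Young's inequality and $\dot{\hat\theta}=\sum_k\varphi_kz_k-\sigma\hat\theta$ now yield

$$
z^T\dot z\le-c\|z\|^2+\tfrac r4\big(\|w\|^2+\|\tilde\theta\|^2\big),\tag{22}
$$

$$
\dot V\le-c\|z\|^2+\tfrac r4\|w\|^2-\sigma\tilde\theta^T\hat\theta .\tag{23}
$$

In case (C1), $\sigma>0$ implies $\|\hat\theta\|>\|\theta\|$, so $\sigma\tilde\theta^T\hat\theta\ge0$. Integrating (23) gives $V\le V^*$ and $c\|z\|_2^2\le V^*$.

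In case (C2), we use

$$
\tilde\theta^T\hat\theta\ge\tfrac12\|\tilde\theta\|^2-\tfrac12\|\theta\|^2,\qquad (1-\sigma)\|\tilde\theta\|^2\le(2\rho+\|\theta\|)^2 .
$$

These turn (23) into $\dot V\le-V+U$, so again $V\le V^*$.

Thus $\|z_j\|$ and $\|\tilde\theta_j\|$ are at most $\sqrt{2V_j^*}$ for every $j$. By (13), every $\chi_j$ is bounded. Assumption 1 bounds $x_0$, and hence all $\eta_{j,l}$ and $Y_{j,l}$. The relations

$$
x_{j,1}=z_{j,1}+Y_{j,0},\qquad x_{j,k}=z_{j,k}+\alpha_{j,k-1},\qquad u_j=\alpha_{j,r_j}\tag{24}
$$

then bound $x_{j,1},\dots,x_{j,r_j},u_j$ in turn. Therefore $t_f=\infty$, and (a) follows from (11) and (12).

For (b), note that $V_j(0)$ is a continuous function of $(x_j(0),\xi_j(0),\theta_j)$, determined by $(A,C)$ and the type of agent $j$. So $E$ and $\max_jV_j^*$ are bounded in terms of $(A,C)$, $R$ and the finite set of types. By (13) with $\delta=0$, the same holds for every $\|\xi_j\|_\infty$. The functions in (24) belong to a finite family of continuous functions that do not involve the graph. Maximizing them successively over compact sets gives $B$.

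For (c), each $\hat e_j$ lies in $\mathcal L_2$ and has a bounded derivative. Barbalat's lemma gives $\hat e_j\to0$, and (14) gives $e_i\to0$.

For (d), $\dot V\le-V+U$ gives $\limsup\|\tilde\theta\|^2\le2U$. Then (22) gives

$$
\limsup_{t\to\infty}\|z\|^2\le\frac r{4c}\big(\|w\|_\infty^2+2U\big)\le\frac{(r+1)U}c,
$$

and (14) applies.

The noise does not enter (22) or (23). The last assertion therefore follows by keeping the noise terms in (12)–(14). ∎

**Remark 4.** Since $U_j$ does not depend on $c_j$, part (d) shows that, for given bounds on the parameters and disturbances, one choice of local gains attains a given accuracy on all networks. Perturbations of the leader are not amplified by the network size either. If the followers sense $y_0+w_0$ instead of $y_0$, then $\delta_i=-a_{i0}w_0$. Since $\mathcal H\mathbf 1=\operatorname{col}(a_{i0})$, the added term is only $\gamma\|w_0\|_\infty$.

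### D. Necessity of error shaping

Suppose that all agents use the same linear time-invariant compensator, with zero-state response

$$
\hat y_i=T_1\big(y_i-e_{vi}/d_i\big)-T_2\hat e_i .\tag{25}
$$

Here $T_1,T_2$ are real rational, stable and strictly proper, and $T_1=1$ at the eigenvalues of $A$, as exact tracking requires. Since $y_i=\hat y_i+\hat e_i$, this compensator is driven by $e_{vi}$ alone exactly when $T_1=T_2$. This is the case for [1] on a chain with unit weights and equal orders. With $S=1-T_2$, the network satisfies

$$
(I-T_1W)e=S\hat e-T_1D^{-1}\delta+(T_1-1)\mathbf 1y_0 .\tag{26}
$$

Set $y_0=0$ and $\delta=0$, and regard the $\hat e_j$ as free inputs. Let $\Gamma(\bar{\mathcal G})$ be the gain from $\max_j\|\hat e_j\|_\infty$ to $\max_i\|e_i\|_\infty$. Let $\Gamma_N$ be its value on the chain $v_0\to v_1\to\dots\to v_N$.

If $|T_1|\le1$ on the imaginary axis, call $\omega$ a *contact frequency* when $|T_1(\jmath\omega)|=1$. There are finitely many, and they include the leader's frequencies. Near each one,

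$$
T_1(\jmath\omega+\jmath v)=T_1(\jmath\omega)\,\mathrm e^{-\jmath\tau v+\phi(v)},\qquad \operatorname{Re}\phi(v)=-\beta v^q+O(v^{q+1}).
$$

Here $\tau$ is real, $\beta>0$, $q$ is even, and $\phi$ is analytic with a zero of order $\kappa$, where $2\le\kappa\le q$. Let $p\ge0$ be the order of the zero of $S$ at $\jmath\omega$. Define $\vartheta$ as the minimum of $(2p+\kappa-q)/(2q)$ over the contact frequencies.

**Theorem 3.** Let Assumption 1 hold, and consider (25) on digraphs satisfying Assumption 2.

(a) If $|T_1|>1$ somewhere on the imaginary axis, then $\Gamma_N$ grows exponentially. Otherwise, $\Gamma_N\asymp\sum_{k=1}^Nk^{-\vartheta}$.

(b) The gain $\Gamma(\bar{\mathcal G})$ is bounded over all digraphs if and only if $|T_1|\le1$ on the imaginary axis and $2p>3q-\kappa$ at every contact frequency. This forces $p\ge3$ at every eigenvalue of $A$.

(c) If $T_1=T_2$, then $\inf_N\Gamma_N/\sqrt N>0$. Even if $T_1=T_2$ is redesigned for each $N$, we have $\Gamma_N\ge \mathrm e^{-1}\ln N$.

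(d) Suppose that the condition in (b) holds, that $\hat e=0$, and that $\jmath\omega$ is an eigenvalue of $A$. Then $T_1'(\jmath\omega)\neq0$. On every digraph, the noise $\delta=-\bar\delta\cos\omega t$ produces the steady-state error $\mathcal H^{-1}\bar\delta\cos\omega t$. For $\delta=0$, $y_0=\cos\omega t$ and zero initial compensator states,

$$
\|e_i\|_1\ge\tfrac12|T_1'(\jmath\omega)|\,\|\pi_i\|_1 .
$$

**Proof.** Constants in this proof may depend on $T_1,T_2$. By (26), the response to $\hat e$ is $\sum_kW^kT_1^kS\hat e$. The series converges on bounded intervals because $T_1$ is strictly proper. On the chain it reads $e_i=\sum_{k<i}T_1^kS\hat e_{i-k}$, with a separate input in each term. Hence

$$
\Gamma_N=\sum_{k=0}^{N-1}\|T_1^kS\|_1,\qquad \sup_{\bar{\mathcal G}}\Gamma(\bar{\mathcal G})=\sum_{k\ge0}\|T_1^kS\|_1 .\tag{27}
$$

(a) If $|T_1(\jmath\omega)|>1$ somewhere, we can choose such an $\omega$ with $S(\jmath\omega)\ne0$, since $S(\infty)=1$. The terms of (27) then grow exponentially. Otherwise, it suffices to prove $\|T_1^kS\|_1\asymp k^{-\vartheta}$ for large $k$.

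For the upper bound, split $T_1^kS$ on the imaginary axis by smooth cutoffs with small disjoint supports, each equal to one near a contact frequency. The remainder and its derivative have exponentially small $\mathcal L_2$ norms, so its contribution is exponentially small by Lemma 4. Each local piece has the same $*$-norm as

$$
f_k(v)=\chi(v)S(\jmath\omega+\jmath v)\mathrm e^{k\phi(v)},
$$

where $\chi$ is the cutoff. We have

$$
|f_k|\le L|v|^p\mathrm e^{-\beta kv^q/2},\qquad |f_k'|\le L\big(|v|^{\max\{p-1,0\}}+k|v|^{p+\kappa-1}\big)\mathrm e^{-\beta kv^q/2}.
$$

With $h=k^{-1/q}$, this gives $\|f_k\|_2\le Lh^{p+1/2}$ and $\|f_k'\|_2\le Lh^{p+\kappa-q-1/2}$. Lemma 4 yields

$$
\|f_k\|_*\le Lh^{p-(q-\kappa)/2}=Lk^{-(2p+\kappa-q)/(2q)} .
$$

For the lower bound, fix a contact frequency. If $\kappa=q$, evaluating $T_1^kS$ at $\jmath\omega+\jmath h$ gives $\|T_1^kS\|_1\ge h^p/L$. If $\kappa<q$, take a nonzero smooth $\chi_0$ supported in $[1,2]$, and put

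$$
J_k(u)=\chi_0(u)h^{-p}S(\jmath\omega+\jmath hu)\mathrm e^{k\phi(hu)}=\Psi_k(u)\mathrm e^{\jmath\Phi_k(u)},\qquad \Phi_k(u)=k\operatorname{Im}\phi(hu).
$$

Submultiplicativity and invariance give $\|J_k\|_*\le h^{-p}\|\chi_0\|_*\|T_1^kS\|_1$. The amplitudes $\Psi_k$ converge in $C^1$ to a nonzero multiple of $\chi_0(u)u^p\mathrm e^{-\beta u^q}$. The leading coefficient of $\phi$ is purely imaginary, so $|\Phi_k''|\ge h^{\kappa-q}/L$ on $[1,2]$ for large $k$. Adding a linear phase does not change $\Phi_k''$, so Lemma 4 gives $\|\check J_k\|_\infty\le Lh^{(q-\kappa)/2}$. By Plancherel's theorem,

$$
1/L\le\|\check J_k\|_2^2\le\|J_k\|_*\|\check J_k\|_\infty .
$$

Therefore $\|T_1^kS\|_1\ge h^{p-(q-\kappa)/2}/L$, which matches the upper bound.

(b) By (a) and (27), boundedness is equivalent to $|T_1|\le1$ and $\vartheta>1$. The latter is the stated inequality. Since $3q-\kappa\ge2q\ge4$, it forces $p\ge3$.

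(c) By (a), for the first claim we may assume that $|T_1|\le1$ on the imaginary axis, and hence in the right half-plane. At an eigenvalue $\lambda$ of $A$, write $T_1(\lambda+u)=1+\alpha u^l+O(u^{l+1})$ with $\alpha\ne0$. If $l\ge2$, some direction with $\operatorname{Re}u>0$ has $\operatorname{Re}(\alpha u^l)>0$, contradicting $|T_1|\le1$. Thus $T_1'(\lambda)\ne0$. For $S=1-T_1$, this gives $p=1$ and $\vartheta\le1/q\le1/2$, proving the first claim.

For the second claim, $|T_1(\jmath\omega)|$ takes every value in $(0,1]$. So

$$
\|T_1^k(1-T_1)\|_1\ge\sup_{0<x\le1}x^k(1-x)\ge\frac1{\mathrm e(k+1)},
$$

and we sum over $k<N$.

(d) The argument in (c) gives $T_1'(\jmath\omega)\ne0$. By Lemma 1 and $|T_1|\le1$, the transfer matrix $(I-T_1W)^{-1}$ is stable. Evaluating (26) at $\jmath\omega$ gives the noise response. For $y_0=\cos\omega t$, the factor $T_1-1$ cancels the poles of the input, so $e$ is integrable. Its Laplace transform at $\jmath\omega$ is $\frac12T_1'(\jmath\omega)(I-W)^{-1}\mathbf 1$, or twice this if $\omega=0$. Since $(I-W)^{-1}\mathbf 1=\int_0^\infty\pi(t)\,dt$, the bound follows. ∎

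**Remark 5.** For equal orders, (10) has $T_1=T^n$, $q=\kappa=2$ and $p=3$, so it attains the least possible order. With the same $T_1$, the orders $p=1$ and $p=2$ give $\Gamma_N\asymp\sqrt N$ and $\Gamma_N\asymp\ln(N+1)$. Part (d) matches the noise term in (12) and the time integral of (11), up to constants independent of the graph. These converses concern the class (25) and do not cover nonlinear or position-dependent compensators.

## IV. An Illustrative Example

This example is analytical. We take the leader and the first-order agents used in [1]:

$$
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix},\qquad \dot y_i=u_i+\theta_i\cos y_i .
$$

Place the agents on a chain with unit weights, and let $y_0=\cos t$.

The design of [1] has

$$
K=[k_1,\ k_2]^T=\mu\Big[\sqrt{2\sqrt2-1},\ \sqrt2-1\Big]^T,
$$

and any $\mu\ge1$ is admissible on this graph. Each block has the transfer function

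$$
T_K(s)=\frac{k_1s+k_2}{s^2+k_1s+1+k_2},
$$

and $|T_K(\jmath\omega)|>1$ for $1<\omega^2<1+2k_2$. By continuity, $|T_K(s_0)|>1$ at some $s_0$ with $\operatorname{Re}s_0>0$. Start the followers and compensators at zero, with $\hat\theta_i(0)=\theta_i$. Then $\hat e_i\equiv0$ and $y_N=T_K^{2N}y_0$. Evaluating the Laplace transform at $s_0$ gives

$$
\|y_N\|_\infty\ge(\operatorname{Re}s_0)\Big|\frac{s_0}{s_0^2+1}\Big|\,|T_K(s_0)|^{2N}.
$$

Thus, for every fixed $\mu$, the peak error of [1] grows exponentially in $N$, even with exact parameter estimates.

The present design proceeds as follows.

- *Step 1.* Since $\Delta+\Delta'=(s+1)^2$, we have $K=[2,\ 0]^T$ and $T=2s/(s+1)^2$.
- *Step 2.* With $n_i=2$, the bracket in (10) is $e_{vi}/d_i+2\epsilon_{i,1}+3\epsilon_{i,2}$, and
$$
S_i=(1-T)^3(1+3T)=\frac{(s^2+1)^3(s^2+8s+1)}{(s+1)^8}.
$$
- *Step 3.* With $c_i=1$ and $\rho_i=\infty$,
$$
u_i=-(2+\cos^2y_i)\hat e_i-\hat\theta_i\cos y_i+CA\eta_{i,1}-CKC(\eta_{i,1}-\eta_{i,2}),\qquad \dot{\hat\theta}_i=\hat e_i\cos y_i .
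$$

By Theorem 2, this one controller satisfies (P1) and (P2). Its $\mathcal L_2$ gain can be bounded explicitly. On the imaginary axis, $|T|^2+|1-T|^2=1$. Hence $|S_i|\le4$ and, for $k\ge1$,

$$
|T^{2k}S_i|\le4\max_{0\le x\le1}x^{3/2}\mathrm e^{-kx}\le4\Big(\frac3{2\mathrm ek}\Big)^{3/2}.
$$

Summing over $k$ gives $\|e_i^1\|_2\le8.3\max_j\|\hat e_j\|_2$ on every digraph satisfying Assumption 2.

## V. Conclusion

For a known neutrally stable leader and fixed leader-rooted digraphs, we have strengthened the output consensus theorem of [1]. The controller needs no global graph information. With noise-free measurements, finitely many agent types and uniformly bounded data, it keeps all errors, states and inputs within network-independent bounds, and leakage extends these bounds to persistent disturbances. The key is a third-order zero acting on each agent's own tracking error, and no lower order suffices among the compensators (25). We have not treated switching graphs, as in [4], or agents that cannot measure their own states, as in [5].
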